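# On the equivalence of two expected average cost criteria for semi-Markov random walks on groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio-average and the time-average cost of a semi-Markov control process are known to agree under stochastic stability. We ask what remains of this when the embedded chain is a random walk generating a finitely generated group. Finitely many actions control bounded costs and uniformly integrable holding times with means bounded away from zero. No moment or symmetry condition is placed on the steps. The optimal costs agree in all such models if and only if the group is finite. The costs of stationary policies agree in all such models if and only if the group is finite, or maps onto $\mathbb Z$ with finite kernel so that the image of the walk is relatively stable. The same condition characterizes the walks that obey the weak law of large numbers for every bounded function.

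**Key Words:** Semi-Markov control models, average cost criteria, random walks on groups, relative stability.

## 1 The model

The long-run expected cost of a semi-Markov control process can be measured over a fixed number of jumps or over a fixed period of time. In the terminology of Feinberg [3], these give the *ratio-average cost* and the *time-average cost*. The equivalence theorem of Jaśkiewicz [7] concerns geometrically ergodic models and has two parts. The optimal costs are equal, and each stationary policy has the same cost under both criteria.

Can either part hold for dynamics that have no invariant probability measure? We answer this question for random walks on finitely generated groups. The two parts turn out to behave differently. Earlier work is discussed at the end of this section.

The state space is a countable group $G$ with identity $e$, and $A$ is the action set. If action $a$ is taken in state $x$, a cost $c(x,a)$ is paid and the process waits for a random time $T$. The law of $T$ depends only on $(x,a)$, and its mean is $\tau(x,a)=E^a_xT$. The next state is drawn from $q(\cdot|x,a)$, independently of $T$. We write $x_n$ and $a_n$ for the successive states and actions, $0=T_0\le T_1\le\dots$ for the jump times, and
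$$N(t):=\max\{n: T_n\le t\}.$$

Let $\Pi$ be the class of randomized history-dependent policies, and $F$ the class of stationary policies $f:G\to A$. The two criteria are
$$J(x,\pi):=\limsup_{n\to\infty}\frac{E^\pi_x\sum_{k=0}^{n-1}c(x_k,a_k)}{E^\pi_xT_n},\tag{1}$$
$$j(x,\pi):=\limsup_{t\to\infty}\frac{E^\pi_x\sum_{k=0}^{N(t)}c(x_k,a_k)}{t}.\tag{2}$$

We use the following assumptions.

**B** Basic assumptions: $A$ is finite, $c$ is bounded, and $0<b\le\tau\le B$ for some constants $b,B$.

**I** Uniform integrability: $\sup_{x,a}E^a_x(T-R)^+\to0$ as $R\to\infty$.

**RW** Random walk assumption: $G$ is finitely generated, and $q(\{xg\}|x,a)=\mu(g)$, where $\mu$ is a probability measure whose support generates $G$ as a group.

A *model over* $(G,\mu)$ is a model satisfying (**B**, **I**, **RW**). Its actions affect costs and holding times but not the steps. Controlled steps are treated in Corollary 2. Condition (**I**) is stronger than the tail condition of the same name in [7].

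Our answer involves one more condition.

**D** One-dimensional drift: there are a homomorphism $\chi$ of $G$ onto $\mathbb Z$ with finite kernel and numbers $\beta_n\to+\infty$ such that $\chi(x_n)/\beta_n\to1$ in probability.

**Remark 1:** The convergence in (**D**) is called *relative stability* [10]. It holds when the steps of $\chi(x_n)$ have a finite positive mean. It also holds for some laws with infinite mean, as in the St. Petersburg game. Feller's unfavourable fair game [4] shows that it can hold with mean zero, and hence for a recurrent walk.

For countable state spaces, equivalence was proved under recurrence hypotheses by Ross [14] for stationary policies and by Schäl [15] for optimal costs. Borel state spaces were treated in [7], and weakly continuous transition laws in [8]. These results rest on stochastic stability, so they do not apply to a random walk on an infinite group.

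There is also a literature on averages of bounded functions along random walks. Stam [16] and Meilijson [11] obtained laws of large numbers for walks on the line with finite positive mean. Dolgopyat, Lenci and Nándori [2] studied walks on $\mathbb Z^d$ attracted to stable laws, for functions that have spatial averages. We know of no earlier necessary and sufficient condition, either for the equivalence or for the weak law, that covers arbitrary step distributions.

The proof uses the following known results.

**Proposition:**

(a) (Følner [5].) If a countable group has a left-invariant mean, then it has nonempty finite subsets $Y_n$ with $|Y_ng\,\triangle\,Y_n|/|Y_n|\to0$ for every $g$.

(b) (Gromov [6], together with standard facts from [13].) An infinite finitely generated group of polynomial growth has a finitely generated, torsion-free, nilpotent normal subgroup $H$ of finite index. The rank $d$ of $H/[H,H]$ is at least $1$, and $d=1$ only if $H\cong\mathbb Z$.

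(c) (Transfer [13].) If $H$ is a central subgroup of finite index $k$, then $x\mapsto x^k$ is a homomorphism into $H$.

(d) (Little Grothendieck inequality [12, Section 5].) If $\mathcal T$ is a bounded linear map from real $\ell^\infty(G)$ to a real Hilbert space, then
$$\sum_i\|\mathcal Tu_i\|^2\le2\|\mathcal T\|^2\sup_x\sum_iu_i(x)^2 .$$

## 2 Main result

**Theorem:** Let $G$ and $\mu$ be as in (**RW**).

(a) The equality
$$\inf_{\pi\in\Pi}J(x,\pi)=\inf_{\pi\in\Pi}j(x,\pi)$$
holds for every model over $(G,\mu)$ and every $x$ if and only if $G$ is finite.

(b) The following statements are equivalent.

- (i) $J(x,f)=j(x,f)$ for every model over $(G,\mu)$, every $x$ and every $f\in F$.
- (ii) $j\le J$ at $x=e$ in every one-action model over $(G,\mu)$ whose holding times are nonrandom and take at most two values.
- (iii) For every bounded $u:G\to\mathbb R$, the variance of $\frac1n\sum_{k<n}u(x_k)$ tends to $0$.
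- (iv) Either $G$ is finite or (**D**) holds.

**Corollary 1:** On $\mathbb Z^d$ with $d\ge2$, statement (i) fails for every $\mu$ as in (**RW**). On $\mathbb Z$, if $\mu$ has finite variance, then (i) holds exactly when the mean of $\mu$ is nonzero.

**Corollary 2:** Let $G$ be infinite, let $A$ be finite, and let $q(\{xg\}|x,a)=\mu_a(g)$. Suppose that all $\mu_a$ have the same finite support and that this support generates $G$. Then the following are equivalent.

- $J(x,f)=j(x,f)$ for all $x$, all $f\in F$, and all costs and holding times satisfying (**B**, **I**).
- Some homomorphism $\chi$ of $G$ onto $\mathbb Z$ with finite kernel satisfies $\sum_g\chi(g)\mu_a(g)>0$ for every $a$.

Thus, under (**D**), the criteria agree on all stationary policies although the optimal costs can differ.

The main work is the implication (ii) $\Rightarrow$ (iv). We show that (ii) prevents the walk from being outside a set much earlier than its mean exit time. This forces slowly changing functions of the state to have almost no martingale part, which in turn restricts the growth of $G$.

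Several devices are borrowed. Lemma 1 adapts the renewal reasoning of [7, 14, 15], and Lemma 4 is a gliding hump construction. The volume estimates in Lemmas 3 and 8 are of the kind used in [1]. The passage from constant harmonic functions to an invariant mean is classical, see [9]. For the link between relative stability and characteristic functions, see [10].

We fix some notation. Left translations preserve the class of models, so we start the walk at $e$ and write $\mathbb P,\mathbb E$ for its law. Put
$$Qu(x):=\sum_g\mu(g)u(xg).$$
A measure $\rho$ on $G$ is viewed as a summable function. We write $\rho(u)$ for the integral, $(\rho Q)(u):=\rho(Qu)$, and $g\rho$ for the image of $\rho$ under $x\mapsto gx$. The letter $C$ denotes constants that may change from line to line.

For a stopping time $\zeta$ with $0<\mathbb E\zeta<\infty$, let
$$\rho_\zeta(u):=\frac1{\mathbb E\zeta}\,\mathbb E\sum_{k<\zeta}u(x_k).$$
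When $\zeta=n$ is constant, we denote this measure by $\nu_n$. Dynkin's formula gives
$$\|\rho_\zeta Q-\rho_\zeta\|_1\le2/\mathbb E\zeta.\tag{3}$$

Fix a finite generating set $S\subset\operatorname{supp}\mu$, with word length $|g|$. For a unitary representation $U$ of $G$, let $Q_U:=\sum_g\mu(g)U(g)$. Since $\sum_g\mu(g)\|U(g)v-v\|^2=2\operatorname{Re}\langle v-Q_Uv,v\rangle$, we have
$$\|U(g)v-v\|\le C_0|g|\big(\|v\|\,\|v-Q_Uv\|\big)^{1/2},\qquad C_0:=(2/\min_S\mu)^{1/2}.\tag{4}$$
The same bound holds with $Q_U^*$ in place of $Q_U$. For any probability measure $\rho$, we also have
$$\sum_g\rho(g)\|U(g)v-\bar v\|^2=\|v\|^2-\|\bar v\|^2,\qquad \bar v:=\sum_g\rho(g)U(g)v.\tag{5}$$

Unless stated otherwise, $U$ acts on $\ell^2(G)$ by $U(g)v(x)=v(xg)$. Then $Q_U=Q$ and $Q_U^*\rho=\rho Q$. By (3) and (4), $\nu_n(x)-\nu_n(y)\to0$ for all $x,y$. Hence, if $G$ is infinite, $\nu_n(Y)\to0$ for every finite set $Y$.

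**1. Sufficient conditions.** The first lemma holds for any transition law.

**Lemma 1:** Assume (**B**, **I**).

(a) For all $x$ and $\pi$, $E^\pi_x(N(t)+1)^2=O(t^2)$ and $E^\pi_xT_{N(t)+1}/t\to1$ as $t\to\infty$.

(b) If the chain governed by $f\in F$ and started at $x$ has property (iii), then $J(x,f)=j(x,f)$.

*Proof:* (a) Choose $R$ with $E^a_x(T-R)^+\le b/3$ for all $x,a$. Then $P^a_x(T>b/3)\ge b/(3R)$. Hence $N(t)+1$ is stochastically dominated by a sum of $\lfloor3t/b\rfloor+1$ geometric variables with a fixed parameter. This proves the first claim. For every $R>0$,
$$0\le E^\pi_xT_{N(t)+1}-t\le R+E^\pi_x(N(t)+1)\,\sup_{y,a}E^a_y(T-R)^+,$$
which proves the second.

(b) Let $t_n:=E^f_xT_n$. The martingale $T_n-\sum_{k<n}\tau(x_k,a_k)$ has uniformly integrable increments, so by truncation it is $o(n)$ in $L^1$. By (iii), $(T_n-t_n)/n\to0$ in probability.

Put $n(t):=\max\{n:t_n\le t\}$. Since $b\le t_{n+1}-t_n\le B$, we get $(N(t)-n(t))/t\to0$ in probability. By (a), this also holds in $L^1$. Therefore the quotient in (2) at $t$ differs by $o(1)$ from the quotient in (1) at $n(t)$. As $n(t)$ runs through all positive integers, the upper limits agree. $\Box$

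**Lemma 2:** Condition (**D**) implies (iii).

*Proof:* *Step 1.* Let $\varphi(\theta):=\sum_g\mu(g)e^{i\theta\chi(g)}$. By (**D**), $\varphi(s/\beta_n)^n\to e^{is}$ locally uniformly. Taking continuous logarithms, we obtain
$$n\big(1-\varphi(s/\beta_n)\big)\to-is\quad\text{locally uniformly in }s.\tag{6}$$
Consequently, for each $R$,
$$\chi(x_k)/\beta_n-k/n\to0\quad\text{in probability, uniformly in }k\le Rn.\tag{7}$$
Taking $k=n+1$ shows that $\beta_{n+1}/\beta_n\to1$.

The function $\psi:=|1-\varphi|$ is even and continuous. It is positive on $(0,\pi]$, because $\chi(\operatorname{supp}\mu)$ generates $\mathbb Z$. For small $\theta>0$, take the largest $n$ with $\beta_n\le1/\theta$. As $\theta\to0$ we have $\theta\beta_n\to1$, so (6) gives $\psi(s\theta)/\psi(\theta)\to s$ uniformly in $s\in[1,2]$.

Iterating over dyadic intervals, we get $\psi(\theta')/\psi(\theta)\ge C^{-1}(\theta'/\theta)^{3/4}$ for $0<\theta\le\theta'\le\pi$. Since $n\psi(1/\beta_n)\to1$,
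$$n\psi(\theta)\ge C^{-1}(\beta_n|\theta|)^{3/4}\qquad\text{for }1/\beta_n\le|\theta|\le\pi.\tag{8}$$
In particular, $\beta_n=O(n^{4/3})$.

*Step 2.* We claim that
$$\|g_n\nu_n-\nu_n\|_1\to0\quad\text{whenever }\chi(g_n)=o(\beta_n).\tag{9}$$
Let $\bar\nu_n$ be obtained by averaging $\nu_n$ over the cosets of $K:=\ker\chi$, and put $v:=\nu_n-\bar\nu_n$. This averaging is an orthogonal projection that commutes with $U$. So $\|v-Q^*v\|_2\le2/n$ by (3). As $\sum_{g\in K}U(g)v=0$, inequality (4) gives
$$\|v\|_2\le\max_{g\in K}\|U(g)v-v\|_2\le C(\|v\|_2/n)^{1/2}.$$
Thus $\|v\|_2=O(1/n)=o(\beta_n^{-1/2})$.

The image of $\nu_n$ under $\chi$ has Fourier transform $(1-\varphi^n)/(n(1-\varphi))$. By (8), Plancherel's formula and dominated convergence,
$$\|g_n\bar\nu_n-\bar\nu_n\|_2^2\le\frac C{\beta_n}\int_{\mathbb R}\big|e^{is\chi(g_n)/\beta_n}-1\big|^2\min(1,|s|^{-3/2})\,ds=o(1/\beta_n).$$
Hence $\|g_n\nu_n-\nu_n\|_2=o(\beta_n^{-1/2})$. By (7), both measures give mass $1-o(1)$ to $\{|\chi|\le3\beta_n\}$. This set has $O(\beta_n)$ elements, so the Cauchy–Schwarz inequality yields (9).

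*Step 3.* Let $|u|\le1$, and let $x_k'$ be an independent copy of $x_k$. By the Markov property,
$$\operatorname{Var}\sum_{k<n}u(x_k)\le2\sum_{k<n}(n-k)\operatorname{Cov}\big(u(x_k),(x_k\nu_{n-k})(u)\big)
\le2n\sum_{k<n}\mathbb E\big\|(x_k')^{-1}x_k\nu_{n-k}-\nu_{n-k}\big\|_1 .$$
The last expectations are at most $2$. For each $\varepsilon>0$, they tend to $0$ uniformly in $k\le(1-\varepsilon)n$, by (7) and (9). So the variance is $o(n^2)$. $\Box$

**2. Occupation measures on different time scales.** In this part and the next, $G$ is infinite. We first show that the state of the walk reveals the order of magnitude of the elapsed time.

**Lemma 3:** For each $\delta\in(0,1)$ there is $M(\delta)\ge1$ with the following property. For every sufficiently large $m$, there is a finitely supported $w:G\to[0,1]$ such that

(a) $\mathbb Ew(x_k)\ge1-\delta$ for all $k\le m$;

(b) $\rho(w)\le\delta+M(\delta)\,m\,\|\rho Q-\rho\|_1$ for every probability measure $\rho$.

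*Proof:* Put $l:=\lceil3m/\delta\rceil$ and
$$\bar Q:=\frac1l\sum_{k<l}Q^k=\sum_g\nu_l(g)U(g).$$
Let $Y$ be a set of least cardinality $r$ with $\nu_l(Y)\ge1-\delta/3$, and let $u_k:=\bar Q^k1_Y$. Then $0\le u_k\le1$ and $\|u_k\|_1=r$. The norms $\|u_k\|_2$ are nonincreasing and at most $\sqrt r$. Choose
$$\alpha:=\delta/2,\qquad\text{an integer }\kappa>2/\alpha^2,\qquad\gamma:=\alpha/(3\kappa),\qquad k_0:=\lceil12/(\delta\gamma^2)\rceil .$$

*Step 1.* We claim that $\|u_{k_0}\|_2\le\alpha\sqrt r$ for large $m$. Otherwise some $u=u_k$ with $1\le k\le k_0$ satisfies
$$\|u\|_2>\alpha\sqrt r,\qquad\|u\|_2^2-\|\bar Qu\|_2^2\le r/k_0 .$$
Consider the left-invariant pseudometric $d(g,g'):=\|U(g)u-U(g')u\|_2/\sqrt r$ and its closed balls.

By (5) and Markov's inequality, the set $\{g:\|U(g)u-\bar Qu\|_2\le\gamma\sqrt r/2\}$ has $\nu_l$-mass at least $1-\delta/3$. It therefore has at least $r$ elements, and its diameter is at most $\gamma$. By invariance, every ball of radius $\gamma$ has at least $r$ elements.

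If $d(e,g)\le\alpha$, then $\langle U(g)u,u\rangle\ge\alpha^2r/2$. The numbers $\langle U(g)u,u\rangle$, $g\in G$, are nonnegative and sum to $r^2$. So the ball of radius $\alpha$ about $e$ has at most $2r/\alpha^2$ elements. In particular, it is not all of $G$.

Since $u=\bar Qu_{k-1}$, we have $\|u-Qu\|_2\le2\sqrt r/l$. By (4), for large $m$, $d(e,s)\le\gamma$ for all $s\in S\cup S^{-1}$. Follow a path in the Cayley graph from $e$ to a point outside the ball of radius $\alpha$. On it we find points $g_i$, $0\le i<\kappa$, with
$$3i\gamma\le d(e,g_i)<(3i+1)\gamma.$$
The balls of radius $\gamma$ about these points are disjoint and lie in the ball of radius $\alpha$. Thus $\kappa r\le2r/\alpha^2$, a contradiction.

*Step 2.* For $k\ge k_0$, Step 1 shows that $\{u_k>\alpha\}$ has fewer than $r$ elements. Each of its translates therefore has $\nu_l$-mass less than $1-\delta/3$. Hence
$$\|(u_{k+1}-\alpha)^+\|_\infty\le(1-\delta/3)\,\|(u_k-\alpha)^+\|_\infty .$$
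So $u_{k_1}\le\delta$ for some $k_1\ge1$ depending only on $\delta$. For any probability measure $\rho$,
$$\rho(u_1)\le\rho(u_{k_1})+\|\rho\bar Q^{k_1-1}-\rho\|_1\le\delta+k_1l\,\|\rho Q-\rho\|_1 .$$
For $k\le m$ we also have $\mathbb Eu_1(x_k)\ge\nu_l(Y)-k/l\ge1-2\delta/3$. Take $M(\delta):=4k_1/\delta$, and let $w$ be $u_1$ times the indicator of a sufficiently large finite set. $\Box$

From now on, $\eta:=1/(40M(1/10))$. It is essential that $\eta$ does not depend on the parameter $p$ below.

**Lemma 4:** Let $p\in(0,1]$ and $L:=80M(p/40)$. Let $n_i\to\infty$ be integers, put $m_i:=\lfloor\eta pn_i\rfloor$, and let $Z_i\subset G$ be finite. After passing to a subsequence, there are finite sets $\emptyset=\Lambda_0\subset\Lambda_1\subset\dots$ with $Z_i\subset\Lambda_i$, and a function $W:G\to[0,1]$, such that:

(a) $m_{i+1}/n_i\to\infty$, $\ \nu_l(\Lambda_{i-1})\le1/i$ for $l\ge m_i$, and $\mathbb P(x_k\notin\Lambda_i)\le1/i$ for $k\le2n_i$;

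(b) $\limsup\nu_l(W)\le1/5$ as $l\to\infty$ outside the intervals $[m_i,Ln_i]$;

(c) $\liminf_i\rho_{\zeta_i}(W)\ge7/10$ for any stopping times $\zeta_i\le2n_i$ with $\mathbb E\zeta_i\ge pn_i/2$ for large $i$.

*Proof:* Take $w_i'$ from Lemma 3 with parameters $(1/10,m_i)$, and $w_i''$ with parameters $(p/40,2n_i)$. Put $W_i:=w_i''(1-w_i')$. For $l\le m_i$,
$$\nu_l(W_i)\le\nu_l(1-w_i')\le1/10.$$
For $l\ge Ln_i$, (3) gives
$$\nu_l(W_i)\le\nu_l(w_i'')\le1/40+1/20<1/10.$$
For $\zeta_i$ as in (c), we have $\rho_{\zeta_i}\le(4/p)\nu_{2n_i}$, so $\rho_{\zeta_i}(1-w_i'')\le1/10$. By (3),
$$\rho_{\zeta_i}(w_i')\le\tfrac1{10}+4\eta M(1/10)=\tfrac2{10}.$$
Thus $\rho_{\zeta_i}(W_i)\ge7/10$.

Recall that $\nu_l(\Lambda)\to0$ for finite $\Lambda$. We can therefore choose the subsequence and the sets $\Lambda_i$ alternately, so that (a) holds and $\Lambda_i\supset Z_i\cup\operatorname{supp}W_i$. Let $W:=W_i$ on $\Lambda_i\setminus\Lambda_{i-1}$, and $W:=0$ outside $\bigcup_i\Lambda_i$. Then
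$$W_i-1_{\Lambda_{i-1}}\le W\le1_{\Lambda_{i-1}}+W_i+W_{i+1}+1_{G\setminus\Lambda_{i+1}} .$$
The upper bound, integrated against $\nu_l$ for $Ln_i\le l\le m_{i+1}$, gives (b). The lower bound gives (c), because $\rho_{\zeta_i}(\Lambda_{i-1})\le4/(pi)$. $\Box$

**3. Consequences of the inequality $j\le J$.** Throughout this part we assume (ii).

**Lemma 5:** Let $p\in(0,1]$, $n_i\to\infty$ and $D_i\subset G$. Put $\sigma_i:=\min\{k\ge0:x_k\notin D_i\}$. If $\mathbb E(\sigma_i\wedge n_i)\ge pn_i$ for large $i$, then
$$\nu_{\lfloor\eta pn_i\rfloor}(G\setminus D_i)\to0 .$$

*Proof:* Suppose not. Along a subsequence, there are $\varepsilon>0$ and finite sets $Z_i\subset G\setminus D_i$ with $\nu_{m_i}(Z_i)\ge2\varepsilon$, where $m_i=\lfloor\eta pn_i\rfloor$. Apply Lemma 4 and put
$$Z:=\bigcup_i(Z_i\setminus\Lambda_{i-1}),\qquad R:=\frac L{\varepsilon\eta p},\qquad c:=W-\frac12-R1_Z .$$
Fix an integer $B>20R/p$. Let the holding time be $B$ on $Z$ and $1$ elsewhere. We show that $J<0<j$ at $e$, contrary to (ii).

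For large $i$ and $l\in[m_i,Ln_i]$,
$$\nu_l(Z)\ge\frac{m_i}{Ln_i}\Big(2\varepsilon-\frac1i\Big)\ge\frac1R,$$
so $\nu_l(c)\le-1/2$. Together with Lemma 4(b), this gives $\limsup_l\nu_l(c)\le-3/10$. Hence $J<0$.

Now let $\zeta_i:=N(2n_i-1)+1\le2n_i$. Let $V_i$ count the indices $k<n_i$ with $x_k\in\Lambda_{i-1}\cup(G\setminus\Lambda_i)$. By Lemma 4(a), $\mathbb EV_i\le2n_i/i$. The walk avoids $Z_i$ before $\sigma_i$, so $T_{\sigma_i\wedge n_i}\le n_i+BV_i$. Thus $\zeta_i>\sigma_i\wedge n_i$ on the event $\{BV_i<n_i\}$. For large $i$, Markov's inequality gives
$$\mathbb E\zeta_i\ge pn_i-2Bn_i/i\ge pn_i/2 .$$
Each visit to $Z$ takes time $B$, so at most $2n_i/B+1$ indices $k<\zeta_i$ have $x_k\in Z$. By Lemma 4(c),
$$\mathbb E\sum_{k<\zeta_i}c(x_k)\ge\Big(\frac15-o(1)\Big)\frac{pn_i}2-R\Big(\frac{2n_i}B+1\Big).$$
Dividing by $2n_i-1$, we obtain $j\ge p/20-R/B>0$. $\Box$

Define
$$\mathcal H_n:=\{h:G\to[-1,1]\ :\ \|h-Qh\|_\infty\le1/n\},\qquad\Gamma h(x):=\sum_g\mu(g)\big(h(xg)-Qh(x)\big)^2 .$$
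The class $\mathcal H_n$ is invariant under left translations and under $h\mapsto-h$.

**Lemma 6:** $\displaystyle\sup_{h\in\mathcal H_n}\sum_{k<n}\mathbb E\,\Gamma h(x_k)\to0$ as $n\to\infty$.

*Proof:* Call a pair $(t,\omega)$ of positive numbers *good* if
$$\sup_{h\in\mathcal H_n}\nu_{\lfloor tn\rfloor}\{|h-h(e)|>\omega\}\to0 .$$
Every pair $(t,2)$ is good. A pair stays good when $t$ is decreased, because $\nu_{l'}\le(l/l')\nu_l$ for $l'\le l$.

*Step 1.* We claim that
$$\text{if }(t,\omega)\text{ is good and }2t\le\delta\le\omega,\text{ then }\Big(\frac{\eta t\delta}{6\omega},\delta\Big)\text{ is good.}\tag{10}$$
Let $h\in\mathcal H_n$, and let $\sigma$ be the exit time from $D:=\{h-h(e)\le\delta\}$. For $k\le tn$, Dynkin's formula gives
$$\frac\delta2\ge\mathbb Eh(x_{\sigma\wedge k})-h(e)\ge\delta\,\mathbb P(\sigma\le k)-\omega\,\mathbb P(\sigma>k)-2\,\mathbb P\big(|h(x_k)-h(e)|>\omega\big).$$
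Average over $k<\lfloor tn\rfloor$ and use $\delta+\omega\le2\omega$. Uniformly in $h\in\mathcal H_n$, we get
$$\frac{\mathbb E(\sigma\wedge\lfloor tn\rfloor)}{\lfloor tn\rfloor}\ge\frac\delta{4\omega}-o(1).$$
For an arbitrary sequence $h_n\in\mathcal H_n$, apply Lemma 5 with $p=\delta/(5\omega)$ to the sets $D$ defined by $h_n$ and by $-h_n$. This proves (10).

*Step 2.* Fix $r\in(0,1)$. Starting from $(r/2,2)$, two applications of (10) show that $(\eta r^2/24,r)$ is good, and then that $(t,r^2)$ is good, where
$$t:=\eta^2r^3/144 .$$
So, for large $n$ and all $h\in\mathcal H_n$, we have $\nu_{\lfloor tn\rfloor}\big((h-h(e))^2\big)\le2r^4$. Hence some $k$ with $tn/3\le k<tn$ satisfies $\mathbb E(h(x_k)-h(e))^2\le4r^4$.

The martingale $M_k:=\sum_{i<k}\big(h(x_{i+1})-Qh(x_i)\big)$ differs from $h(x_k)-h(e)$ by at most $t\le r^2$. Therefore
$$\sum_{i<\lceil tn/3\rceil}Q^i\Gamma h(e)\le\mathbb EM_k^2\le9r^4 .$$
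By translation invariance, this bound holds at every starting point. Cover $[0,n)$ by at most $4/t$ blocks of length $\lceil tn/3\rceil$. The sum in the lemma is then at most $36r^4/t=Cr$, with $C$ independent of $r$. Let $r\to0$. $\Box$

**Lemma 7:** There are numbers $\varepsilon_n\to0$ such that, for every unitary representation $U$ on a separable Hilbert space and every vector $v$,
$$n\big(\|v\|^2-\|Q_Uv\|^2\big)\le\varepsilon_n\,\|v+n(v-Q_Uv)\|^2 .\tag{11}$$

*Proof:* For bounded $u$, the equation $h+n(h-Qh)=u$ has the unique bounded solution
$$h=\sum_{k\ge0}\frac{n^k}{(n+1)^{k+1}}Q^ku.$$
If $\|u\|_\infty\le1$, then $h/2\in\mathcal H_n$. Define $\mathcal T_n:\ell^\infty(G)\to L^2(G\times G,\,n\nu_n\otimes\mu)$ by
$$\mathcal T_nu(x,g):=h(xg)-Qh(x).$$
Then $\|\mathcal T_nu\|^2=\sum_{k<n}\mathbb E\,\Gamma h(x_k)$. By Lemma 6, $\varepsilon_n:=2\|\mathcal T_n\|^2\to0$.

Regard the representation space as a real Hilbert space and fix an orthonormal basis. Put $v':=v+n(v-Q_Uv)$. Let $h_i(x)$ and $u_i(x)$ be the coordinates of $U(x)v$ and $U(x)v'$. Then $u_i=h_i+n(h_i-Qh_i)$. For every $x$, we have $\sum_iu_i(x)^2=\|v'\|^2$ and, by (5),
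$$\sum_i\Gamma h_i(x)=\|v\|^2-\|Q_Uv\|^2 .$$
Now (11) follows from Proposition (d). $\Box$

**Lemma 8:** The group $G$ has polynomial growth.

*Proof:* *Step 1.* Let $h$ be bounded with $Qh=h$. Lemma 6, applied to multiples of its translates, gives $\Gamma h=0$. So $h$ is constant.

For bounded $u$, a fixed Banach limit of the sequence $Q^ku(x)$ defines such a function of $x$. Its constant value is a left-invariant mean of $u$. By Proposition (a), there are finitely supported $v\ge0$ with $\|v\|_2=1$ and $\|v-Qv\|_2$ arbitrarily small.

*Step 2.* Choose $n_0\ge2$ with $512\varepsilon_n\le1/4$ for all $n\ge n_0$. Suppose that $n\ge n_0$ and that $v\ge0$ is summable, with $\|v\|_2=1$ and $\|v-Qv\|_2\le1/n$.

Put $v_k:=Q^kv$. Then $\|v_k\|_2\le1$ and $\|v_k-v_{k+1}\|_2\le1/n$. By (11),
$$\|v_k\|_2^2-\|v_{k+1}\|_2^2\le4\varepsilon_n/n.$$
Hence $\|v_k\|_2^2\ge3/4$ for $k<128n$. For such $k$ and $|k-l|\le n/2$, we get $\langle v_k,v_l\rangle\ge1/4$. All these inner products are nonnegative, whatever $k$ and $l$. So $\tilde v:=\sum_{k<128n}v_k$ satisfies
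$$\|\tilde v\|_2\ge4n,\qquad\|\tilde v-Q\tilde v\|_2\le2,\qquad\|\tilde v\|_1=128n\|v\|_1 .$$
Thus $\tilde v/\|\tilde v\|_2$ meets the hypotheses on $v$ with $2n$ in place of $n$, and its $\ell^1$ norm is at most $32\|v\|_1$.

*Step 3.* By induction, for each $i$ there is $v\ge0$ with
$$\|v\|_2=1,\qquad\|v-Qv\|_2\le2^{-i},\qquad\|v\|_1\le C\,32^i.$$
By (4), $\langle U(g)v,v\rangle\ge1/2$ whenever $|g|\le2^{i/2}/C_0$. Since $\sum_g\langle U(g)v,v\rangle=\|v\|_1^2$, there are at most $C\,1024^i$ such elements $g$. This is polynomial growth. $\Box$

**Lemma 9:** Condition (**D**) holds.

*Proof:* Let $\lambda\ne1$ be an eigenvalue of some $Q_U$, close to $1$. Applying (11) to an eigenvector with $n=\lfloor1/|1-\lambda|\rfloor$ gives $1-|\lambda|^2\le4\varepsilon_n/n$. Since $2\operatorname{Re}(1-\lambda)=1-|\lambda|^2+|1-\lambda|^2$, we obtain, uniformly in $U$,
$$\operatorname{Re}(1-\lambda)=o(|1-\lambda|)\quad\text{as }\lambda\to1.\tag{12}$$
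In particular, an eigenvalue $\lambda\neq1$ that is close enough to $1$ is not real.

*Step 1.* By Lemma 8, we can take $H$ and $d$ as in Proposition (b). Let $\alpha$ be a homomorphism of $H$ onto $\mathbb Z^d$. For $\theta\in\mathbb R^d$, let $U_\theta$ act by right translations on the functions $v:G\to\mathbb C$ satisfying
$$v(yx)=e^{i\theta\cdot\alpha(y)}v(x),\qquad y\in H,\ x\in G.$$
Use as coordinates the values of $v$ at fixed coset representatives. The matrices $U_\theta(g)$ are then unitary and continuous in $\theta$, and $U_{-\theta}(g)$ is the complex conjugate of $U_\theta(g)$.

The matrix $Q_{U_0}$ is the transition matrix of an irreducible walk on the finite group $G/H$, so $1$ is an algebraically simple eigenvalue. For small $\theta$, the matrix $Q_{U_\theta}$ therefore has exactly one eigenvalue $\lambda(\theta)$ in a small fixed disc about $1$. This eigenvalue is continuous in $\theta$, and $\lambda(-\theta)=\overline{\lambda(\theta)}$.

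If $\lambda(\theta)=1$, then by (4) its eigenvector is a nonzero constant function. For small $\theta$ this forces $\theta=0$. So, by (12), the odd continuous function $\operatorname{Im}\lambda$ has no zero in a small punctured ball about $0$. That is impossible for $d\ge2$. Hence $d=1$ and $H\cong\mathbb Z$.

Suppose that conjugation by some $g\in G$ inverts $H$. Then $v\mapsto v(g\,\cdot)$ intertwines $U_\theta$ with $U_{-\theta}$. So $\lambda(\theta)=\lambda(-\theta)$ is real, which has been excluded. Therefore $H$ is central.

The homomorphism in Proposition (c) is injective on $H$, so it has finite kernel and infinite cyclic image. This gives $\chi$.

*Step 2.* Let $\varphi(\theta):=\sum_g\mu(g)e^{i\theta\chi(g)}$. This is the eigenvalue for the character $e^{i\theta\chi}$, and it differs from $1$ for small $\theta\ne0$. By (12), after replacing $\chi$ by $-\chi$ if necessary,
$$\operatorname{Im}\varphi(\theta)>0\quad\text{and}\quad\operatorname{Re}(1-\varphi(\theta))=o(\operatorname{Im}\varphi(\theta))\qquad\text{as }\theta\downarrow0.$$
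For large $n$, let $\theta_n$ be the least positive root of $n\operatorname{Im}\varphi(\theta)=1$. Then $\theta_n\to0$ and, uniformly in $|s|\le1$,
$$\varphi(s\theta_n)^n=\exp\big(in\operatorname{Im}\varphi(s\theta_n)+o(1)\big).$$
The modulus tends to $1$, so the symmetrization of $\theta_n\chi(x_n)$ tends to $0$ in probability. Hence $\theta_n\chi(x_n)-\gamma_n\to0$ in probability, where $\gamma_n$ is a median.

It follows that the continuous function $s\mapsto n\operatorname{Im}\varphi(s\theta_n)-s\gamma_n$ is uniformly within $o(1)$ of $2\pi\mathbb Z$ on $[0,1]$. It vanishes at $0$, so it tends to $0$ uniformly. Taking $s=1$ gives $\gamma_n\to1$. Thus (**D**) holds with $\beta_n:=1/\theta_n$. $\Box$

**4. The proof of Theorem.**

*Proof of Theorem:* (b) Clearly (i) implies (ii). Lemma 9 shows that (ii) implies (iv). Statement (iv) implies (iii) by Lemma 2 or, for finite $G$, by the ergodic theorem for irreducible chains. Finally, (iii) implies (i) by Lemma 1(b).

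(a) Suppose first that $G$ is finite. Choose the number $g^*$ for which
$$u(x):=\min_a\big[c(x,a)-g^*\tau(x,a)\big]$$
sums to zero over $G$, and let $f^*\in F$ attain the minima. The walk is irreducible and its invariant law is uniform, so $u=h-Qh$ for some $h$. For any policy and any integrable stopping time $\zeta$, Dynkin's formula gives
$$E^\pi_x\sum_{k<\zeta}c(x_k,a_k)\ge g^*E^\pi_xT_\zeta+h(x)-E^\pi_xh(x_\zeta),$$
with equality for $f^*$. Take $\zeta=n$ and $\zeta=N(t)+1$. By Lemma 1(a), both optimal costs equal $g^*$.

Now suppose that $G$ is infinite. Apply Lemma 4 with $p=1$ and $Z_i=\emptyset$, and fix an integer $B>L/\eta$. Consider two actions with nonrandom holding times $1$ and $B$, and the common cost $c:=W-2/3$. Lemma 4(c) with $\zeta_i=n_i$ gives
$$J(e,\pi)\ge\frac1{30B}>0\qquad\text{for every }\pi\in\Pi.$$

Let $\pi^0$ choose the slow action at time $0$ with probability $B/(B+1)$, and the fast one otherwise, and then repeat its choice forever. Under $\pi^0$, the quotient in (2) equals
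$$\frac{\nu_{\lfloor t\rfloor+1}(c)+\nu_{\lfloor t/B\rfloor+1}(c)}{B+1}+o(1).$$
The ratio of the two indices tends to $B$, while $Ln_i/m_i\to L/\eta<B$ and $m_{i+1}/n_i\to\infty$. So, for large $t$, at least one index lies outside all the intervals $[m_i,Ln_i]$. By Lemma 4(b),
$$j(e,\pi^0)\le\frac{1+1/5-4/3}{B+1}<0.\qquad\Box$$

*Proof of Corollary 1:* For $d\ge2$, every homomorphism $\mathbb Z^d\to\mathbb Z$ has infinite kernel. On $\mathbb Z$, a nonzero mean gives (**D**) by the law of large numbers. Mean zero and finite variance exclude (**D**) by the central limit theorem. $\Box$

*Proof of Corollary 2:* Let $S$ be the common support.

*Necessity.* Apply the Theorem to the constant policies. Each $\mu_a$ satisfies (**D**), and $\chi$ is unique up to sign, since its kernel is the set of elements of finite order. As in Corollary 1, each drift $\sum_g\chi(g)\mu_a(g)$ is nonzero.

Suppose that both signs occur. Let $f$ use an action with positive drift on $\{\chi>0\}$ and one with negative drift on $\{\chi\le0\}$. From every state, the chain stays on its current side forever with probability bounded away from $0$. So it eventually stays on one side. Both sides can be reached, so it ends in $\{\chi>0\}$ with some probability $p\in(0,1)$.

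Take $c=1$, with holding time $2$ on $\{\chi>0\}$ and $1$ elsewhere. Then
$$J(e,f)=\frac1{1+p}<1-\frac p2=j(e,f).$$

*Sufficiency.* Let $K:=\ker\chi$ and $R:=\max_S|\chi|$, and choose $s\in S$ with $\chi(s)>0$. Conjugation permutes the elements of each coset of $K$, so $z:=s^{|K|!}$ is central. The semigroup generated by $S$ contains $z$ and maps onto the finite group $G/\langle z\rangle$. Hence, for some integer $R_0$, it contains every $g$ with $\chi(g)\ge R_0$. Choose $\ell$ so that every $g$ with $R_0\le\chi(g)\le R_0+2R$ is a product of at most $\ell$ elements of $S$.

Fix $f\in F$ and $|u|\le1$, and put
$$\Phi_n(x):=E^f_x\sum_{k<n}u(x_k),\qquad\Delta_n:=\sup\{|\Phi_n(x)-\Phi_n(x')|:|\chi(x)-\chi(x')|\le2R\}.$$
For every integrable stopping time $\zeta$, possibly randomized, $|\Phi_n(x)-E^f_x\Phi_n(x_\zeta)|\le2E^f_x\zeta$.

Take $x,x'$ as in the supremum. From each of them, fix a path of length at most $\ell$ to a common point $y$. Each path has probability at least $\varepsilon:=(\min_{a,\,g\in S}\mu_a(g))^\ell$. Using independent randomization, stop each chain at the end of its path with probability exactly $\varepsilon$. Otherwise stop it when $\chi$ first exceeds $\max(\chi(x),\chi(x'))+\ell R$.

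The drifts are uniformly positive, so these stopping times have means bounded by a constant. Any two stopping points of the second kind differ in $\chi$ by at most $R$. Thus $\Delta_n\le C+(1-\varepsilon)\Delta_n$, and $\sup_n\Delta_n<\infty$.

The Doob martingale of $\sum_{k<n}u(x_k)$ has increments $\Phi_{n-k}(x_k)-E^f_x[\Phi_{n-k}(x_k)|x_{k-1}]$, which are bounded by $\Delta_{n-k}$. So the variance of the sum is $O(n)$, and Lemma 1(b) applies. $\Box$

**Remark 2:** The counterexamples in the Theorem use the upper limits in (1) and (2). We do not claim that the limits exist in them.

**Remark 3:** Finite generation cannot be dropped from part (b). Let $G=\bigoplus_{k\ge1}\mathbb Z/2\mathbb Z$, let $G_k$ be the subgroup given by the first $k$ coordinates, and let $\omega_k$ be uniform on $G_k$. Take $\mu=\sum_kp_k\omega_k$ with $p_k>0$ and $p_{k+1}/p_k\to0$. Then (iv) fails, but (i) holds.

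To see this, fix $f$, start at $e$, and regard $c$ and $\tau$ as functions of the state. By Lemma 1(a), the quotients in (1) and (2) are $\rho_\zeta(c)/\rho_\zeta(\tau)+o(1)$, with $\zeta=t$ and $\zeta=N(t)+1$ respectively. In both cases $\mathbb E\zeta\ge t/C$ and $\mathbb E\zeta^2\le Ct^2$. Define $k=k(t)$ by
$$(p_{k-1}p_k)^{-1/2}<t\le(p_kp_{k+1})^{-1/2}.$$
Since $tp_{k+1}\to0$, we have $\rho_\zeta(G_k)\to1$. Choose $l=o(t)$ with $lp_{k-1}\to\infty$. By (3), $\rho_\zeta$ is within $o(1)$ of $\rho_\zeta Q^l$, and hence of a $G_{k-1}$-invariant measure. Therefore
$$\|\rho_\zeta-\gamma\omega_{k-1}-(1-\gamma)\omega_k\|_1\to0,\qquad\gamma:=\rho_\zeta(s_k),$$
where $s_k$ is the sign character of the $k$th coordinate.

Dynkin's formula gives $\gamma\,\mathbb E\zeta\sum_{i\ge k}p_i=1-\mathbb Es_k(x_\zeta)\in[0,2]$. So $0\le\gamma\le1$, and $\gamma\to0$ along $t=\lfloor(p_kp_{k+1})^{-1/2}\rfloor$. Both criteria therefore equal $\limsup_k\omega_k(c)/\omega_k(\tau)$.

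## References

[1] T. Coulhon and L. Saloff-Coste, *Isopérimétrie pour les groupes et les variétés,* Rev. Mat. Iberoamericana, 9 (1993), pp. 293–314.

[2] D. Dolgopyat, M. Lenci and P. Nándori, *Global observables for RW: Law of large numbers,* Ann. Inst. H. Poincaré Probab. Statist., 57 (2021), pp. 94–115.

[3] E.A. Feinberg, *Constrained semi-Markov decision processes with average rewards,* Math. Methods Oper. Res., 39 (1994), pp. 257–288.

[4] W. Feller, *Note on the law of large numbers and "fair" games,* Ann. Math. Statist., 16 (1945), pp. 301–304.

[5] E. Følner, *On groups with full Banach mean value,* Math. Scand., 3 (1955), pp. 243–254.

[6] M. Gromov, *Groups of polynomial growth and expanding maps,* Publ. Math. IHÉS, 53 (1981), pp. 53–73.

[7] A. Jaśkiewicz, *On the equivalence of two expected average cost criteria for semi-Markov control processes,* Math. Oper. Res., 29 (2004), pp. 326–338; arXiv:1309.4928.

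[8] A. Jaśkiewicz and A.S. Nowak, *Optimality in Feller semi-Markov control processes,* Oper. Res. Lett., 34 (2006), pp. 713–718.

[9] V.A. Kaimanovich and A.M. Vershik, *Random walks on discrete groups: boundary and entropy,* Ann. Probab., 11 (1983), pp. 457–490.

[10] R.A. Maller, *Relative stability, characteristic functions and stochastic compactness,* J. Austral. Math. Soc. Ser. A, 28 (1979), pp. 499–509.

[11] I. Meilijson, *The average of the values of a function at random points,* Israel J. Math., 15 (1973), pp. 193–203.

[12] G. Pisier, *Grothendieck's theorem, past and present,* Bull. Amer. Math. Soc., 49 (2012), pp. 237–323.

[13] D.J.S. Robinson, *A Course in the Theory of Groups,* 2nd ed., Springer-Verlag, New York, 1996.

[14] S.M. Ross, *Applied Probability Models with Optimization Applications,* Holden-Day, San Francisco, 1970.

[15] M. Schäl, *On the second optimality equation for semi-Markov decision models,* Math. Oper. Res., 17 (1992), pp. 470–486.

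[16] A.J. Stam, *Laws of large numbers for functions of random walks with positive drift,* Compositio Math., 19 (1968), pp. 299–333.
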